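# The Minimal Size of Scenario Trees for Linear Multistage Stochastic Programs with Smooth Input Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenarios a tree needs in order to reproduce, within $\varepsilon$, the optimal values of all normalized linear $T$-stage stochastic programs of encoding length at most $m$. The programs have bounded decisions and fixed, relatively complete recourse. The input is any process with $d$ components per stage and a positive smooth density on a cube, and $d$ and $T$ are fixed. If $m$ is a sufficiently large power of $\log(1/\varepsilon)$, the answer is $\varepsilon^{-\kappa}$ up to logarithmic factors. Here $\kappa=\frac{2d}{d+3}(T-1)$ if costs or technology matrices may be random, and $\kappa=\frac{2d}{d+3}+\frac{d}{d+1}(T-2)$ if only right-hand sides are random. The lower bounds hold for trees of any shape, with any probabilities and any scenarios in the cube.

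## 1 Introduction

Linear multistage stochastic programs are usually solved after the input process $\xi=\{\xi_t\}_{t=1}^T$, with deterministic $\xi_1$ and $\xi_t\in\mathbb R^d$, has been replaced by a scenario tree. We consider the model of Heitsch and Römisch (2011),

$$
v(\xi)=\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\;\middle|\;
\begin{array}{l}
x_t\in X_t,\ \ x_t\text{ is }\sigma(\xi_1,\dots,\xi_t)\text{-measurable},\ \ t=1,\dots,T,\\
A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ \ t=2,\dots,T
\end{array}\right\},\tag{1.1}
$$

here with polytopes $X_t\subset\mathbb R^{m_t}$. The costs $b_t$, technology matrices $A_{t,1}$ and right-hand sides $h_t$ are affine in $\xi_t$. A tree is normally generated from the law of $\xi$ alone and should then serve every model driven by $\xi$. We ask how small such a tree can be.

There are two main quantitative approaches.

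(i) The stability theorem of Heitsch et al. (2006) bounds the error by an $L_r$-distance plus a filtration distance. It underlies the forward tree construction of Heitsch and Römisch (2009, 2011). The nested distance of Pflug and Pichler (2012) plays a similar role. For a bounded density, any guarantee of this kind requires order $\varepsilon^{-d(T-1)}$ scenarios, because balls of radius $O(\varepsilon)$ around them must carry half of the mass. Pflug and Pichler (2026) optimize the branching of quantization trees of this size.

(ii) The estimates for conditional sampling lead to about $\varepsilon^{-2(T-1)}$ scenarios (Shapiro 2006). Reaiche (2016) gives lower bounds for that particular method.

Neither approach determines what the programs (1.1) themselves require. For two stages, Henrion and Römisch (2022) proposed measuring the error directly on the relevant recourse functions. We do not know of matching upper and lower bounds for multistage trees in terms of optimal values.

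In the present paper we prove such bounds for every input with a positive smooth density on a cube (Theorem 2.1). They concern trees that are accurate for all normalized programs with relatively complete recourse whose encoding length is at most a sufficiently large power of $\log(1/\varepsilon)$. Up to logarithmic factors, the least number of scenarios is $\varepsilon^{-\kappa}$ with the following exponents.

| Random data | $\kappa$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|
| all data, only costs, or only technology matrices | $\frac{2d}{d+3}(T-1)$ | $T-1$ | $2(T-1)$ |
| only right-hand sides | $\frac{2d}{d+3}+\frac d{d+1}(T-2)$ | $\frac{3T-2}4$ | $T$ |

Thus both (i) and (ii) can be improved in every dimension, even for fully random models with dependent inputs. For random costs, the sampling exponent is the best possible one in the limit $d\to\infty$. For $d\ge2$ and $T\ge3$, uncertain prices require polynomially larger trees than uncertain demands, and the ratio of the exponents approaches 2 for large $d$ and $T$. The reason is that errors made at different nodes can cancel if only right-hand sides are random. With random costs, a decision can exploit the sign of the error at each node.

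We add some comments on related techniques. The one-step exponent $2d/(d+3)$ is known from the approximation of zonoids (Bourgain and Lindenstrauss 1988, Bourgain et al. 1989, Matoušek 1996, Siegel 2023); see also Katscher et al. (1996) on quadrature for convex functions. Random cellwise rules that preserve moments go back to Haber (1969) and Bourgain and Lindenstrauss (1988). The saddle structure of recourse functions is used by Frauendorfer (1996) and Kuhn (2005). Lemma 2.4 is related to the strong convexity results of Schultz (1994) and to variance inequalities in optimal transport (Delalande and Mérigot 2023). The lower bounds borrow Fourier and finite-difference arguments from discrepancy theory (Beck and Chen 1987, Chazelle et al. 1995) and the folding device of Ben-Tal and Nemirovski (2001). As the second row of the table shows, the known one-step lower bounds cannot simply be multiplied over the stages.

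Section 2 states the main result and studies the cost-to-go functions. Section 3 gives a forward tree construction that attains the upper bounds. Section 4 proves the lower bounds.

## 2 Structure of Multistage Models

Let $T\ge2$ and $\Xi=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and put

$$\mathcal X_t(x;z):=\{y\in X_t: A_{t,0}y+A_{t,1}(z)x=h_t(z)\}.$$

We impose the following conditions.

**(A1)** The vector $(\xi_2,\dots,\xi_T)$ takes values in $\Xi^{T-1}$. Its density is the restriction of a positive $C^\infty$ function defined near $\Xi^{T-1}$.

**(A2)** The $X_t$ are nonempty polytopes, and $\mathcal X_t(x;z)\neq\emptyset$ for all $x\in X_{t-1}$, $z\in\Xi$ (*relatively complete recourse*).

**(A3)** There are norms $\|\cdot\|$ on the spaces $\mathbb R^{m_t}$, which may depend on the program, such that $\|x\|\le1$ on $X_t$ and $|\langle b_t(z),y\rangle|\le\|y\|$ for all $z\in\Xi$ and all $y$. Moreover, the Hausdorff distance of $\mathcal X_t(x;z)$ and $\mathcal X_t(x';z')$ is at most $2(\|x-x'\|+|z-z'|)$ (*normalization*).

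Condition (A3) fixes the unit in which errors are measured. By Hoffman's error bound, the mappings $\mathcal X_t$ are Lipschitz under (A2). Choosing successively smaller multiples of the Euclidean norms, we see that every program with (A2) satisfies (A3) after its objective is multiplied by a positive, program-dependent number.

Let $\mathcal P_m$ be the set of programs with (A2) and (A3) whose data are rational and have binary encoding length (*size*) at most $m$. There are at most $2^{m+1}$ of them, and $m_t\le m$. Let $\mathcal P_m^b$, $\mathcal P_m^A$ and $\mathcal P_m^h$ be the subsets in which only the costs, only the technology matrices, or only the right-hand sides are random.

A *scenario tree* $\xi_{\rm tr}$ is any process with finitely many paths in $\{\xi_1\}\times\Xi^{T-1}$. It is *$\varepsilon$-accurate* for a class $\mathcal P$ if $|v(\xi)-v(\xi_{\rm tr})|\le\varepsilon$ for every program in $\mathcal P$. Let $N(\varepsilon,\mathcal P)$ be the least number of scenarios of such a tree. Throughout, $C$ denotes positive constants that depend only on $d$, $T$ and the law of $\xi$.

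**Theorem 2.1** *Let (A1) be satisfied. Put*

$$\kappa=\frac{2d}{d+3}(T-1)\ \text{ if }\mathcal P\in\{\mathcal P_m,\mathcal P_m^b,\mathcal P_m^A\},\qquad
\kappa=\frac{2d}{d+3}+\frac d{d+1}(T-2)\ \text{ if }\mathcal P=\mathcal P_m^h .$$

*There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $m\ge(\log\frac1\varepsilon)^C$,*

$$\Big(\log\frac1\varepsilon\Big)^{-C}\varepsilon^{-\kappa}\ \le\ N(\varepsilon,\mathcal P)\ \le\ C\Big(m\log\frac m\varepsilon\Big)^{\kappa}\varepsilon^{-\kappa}.$$

The proof occupies the rest of the paper. For a history $\omega=(\xi_2,\dots,\xi_t)$, let $\mu_\omega$ be the conditional law of $\xi_{t+1}$. Its density $p(z|\omega)$ is positive and smooth in $(\omega,z)$. We write $\mu(f)=\int f\,d\mu$. The dynamic programming equations are $R_T=0$ and

$$Q_t(x,\omega,z)=\min_{y\in\mathcal X_t(x;z)}\{\langle b_t(z),y\rangle+R_t(y,\omega,z)\},\qquad R_{t-1}(x,\omega)=\mu_\omega(Q_t(x,\omega,\cdot))$$

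for $t=T,\dots,2$, and $v(\xi)=\min_{y\in X_1}\{\langle b_1,y\rangle+R_1(y)\}$.

**Lemma 2.2** *Under (A1)–(A3), the functions $Q_t$ and $R_t$ are bounded by $C$, $C$-Lipschitz, and convex in the decision. Moreover:*

*(a) For fixed $x,\omega$ we have $Q_t(x,\omega,z)=G(z,z)+C|z|^2$, where $G$ is $C$-Lipschitz on $\Xi\times\Xi$, convex in its first argument and concave in its second.*

*(b) If only right-hand sides are random, then $Q_t(x,\omega,z)+C(|\omega|^2+|z|^2)$ is jointly convex.*

*Proof* The first assertions follow by backward induction from (A1) and (A3).

(a) Call $f$ semiconcave if $f-C|\cdot|^2$ is concave. Suppose that $R_t(y,\cdot)$ is semiconcave for all $y$. Then $Q_t(x,\cdot,z)$ is a minimum of semiconcave functions, hence semiconcave. The product of a bounded Lipschitz semiconcave function and a nonnegative smooth function is semiconcave, by the product rule for second differences. Hence $R_{t-1}(x,\cdot)$ is semiconcave, and by induction this holds at all stages. Now take

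$$G(u,v):=\min\{\langle b_t(v),y\rangle+R_t(y,\omega,v)-C|v|^2:\ y\in\mathcal X_t(x;u)\}.$$

This is concave in $v$. It is convex in $u$ because $\mathcal X_t(x;\cdot)$ has a convex graph.

(b) Suppose that $R_t(y,\omega,z)+C(|\omega|^2+|z|^2)$ is jointly convex. The graph of $\mathcal X_t$ is now convex, so the assertion follows for $Q_t$. Let $\Phi(\omega,\cdot)$ be the Knothe–Rosenblatt map, formed from successive conditional quantile functions, which sends the uniform law on $\Xi$ to $\mu_\omega$. By (A1) and the implicit function theorem, its first two derivatives in $\omega$ are bounded. Thus $|\Phi(\omega,\zeta)-\Phi(\omega',\zeta)|\le C|\omega-\omega'|$, and the midpoint of these two points is within $C|\omega-\omega'|^2$ of $\Phi(\frac{\omega+\omega'}2,\zeta)$. From $R_{t-1}(x,\omega)=\int_\Xi Q_t(x,\omega,\Phi(\omega,\zeta))\,d\zeta$ we obtain

$$2R_{t-1}\big(\tfrac{x+x'}2,\tfrac{\omega+\omega'}2\big)\le R_{t-1}(x,\omega)+R_{t-1}(x',\omega')+C|\omega-\omega'|^2 .$$

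This continues the induction. □

The diagonal of a saddle function need not be convex or concave. The next result shows that it still has good piecewise polynomial approximations. For $1/\delta\in\mathbb N$, let $\mathcal B_\delta$ be the partition of $\Xi$ into cubes of side $\delta$.

**Lemma 2.3** *Let $G$ be as in Lemma 2.2(a). Let $a_B$ be the error of best uniform approximation of $G(z,z)$ on $B\in\mathcal B_\delta$ by polynomials of degree at most 2. Then $\sum_Ba_B^2\le C\delta^{3-d}$.*

*Proof* Since $a_B\le C\delta$, it suffices to show $\sum_Ba_B\le C\delta^{2-d}$. Put $\rho=d\delta$ and $S=\{0,\pm\rho e_1,\dots,\pm\rho e_d\}$. We may discard the $O(\delta^{1-d})$ cubes within distance $3\rho$ of the boundary. Let $B$ be a remaining cube with center $c$, so that $B\subset c+\operatorname{conv}S$. Define

$$\Lambda f(u)=\sum_i\big(f(u+\rho e_i)+f(u-\rho e_i)-2f(u)\big),\qquad
\Gamma f(u)=f(c)+\sum_i(u_i-c_i)\frac{f(c+\rho e_i)-f(c-\rho e_i)}{2\rho}.$$

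If $f$ is convex, then $f-\Gamma f$ is convex, vanishes at $c$, and is at most $\Lambda f(c)$ on $c+S$. By the symmetry of $S$,

$$|f-\Gamma f|\le\Lambda f(c)\quad\text{on }B.\tag{2.1}$$

Subscripts will indicate the argument of $G(u,v)$ on which an operator acts. Put $\Theta=\Lambda_uG-\Lambda_vG$, a sum of two nonnegative functions, and $E_B=\sum_{s,s'\in S}\Theta(c+s,c+s')$.

By (2.1), $|G-\Gamma_vG|\le E_B$ on $(c+S)\times B$. Hence $|\Gamma_u(G-\Gamma_vG)|\le CE_B$ on $B\times B$. For $u,v\in B$, (2.1) also gives

$$|G-\Gamma_uG|(u,v)\le\Lambda_uG(c,v)=\Gamma_v\Lambda_uG(c,v)+\Lambda_u(G-\Gamma_vG)(c,v)\le CE_B .$$

So $G$ is within $CE_B$ of the biaffine function $\Gamma_u\Gamma_vG$ on $B\times B$, and $a_B\le CE_B$.

Finally, with $V_i(u,v)=G(u+\rho e_i,v)-G(u,v+\rho e_i)$ we have

$$\Theta(u,v)=\sum_i\big(V_i(u,v)-V_i(u-\rho e_i,v-\rho e_i)\big),\qquad|V_i|\le C\delta .$$

The $i$th term telescopes along each of the at most $\delta^{1-d}$ rows of cubes in direction $e_i$. Hence $\sum_BE_B\le C\delta^{2-d}$. □

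For random right-hand sides we also need to know that the noise in comparing two decisions is controlled by the gain from averaging them.

**Lemma 2.4** *Let $f_0,f_1,f$ be $L$-Lipschitz on $\Xi$, with $f_0(z)+f_1(z')\ge2f(\frac{z+z'}2)$ for all $z,z'$. Put $D=f_1-f_0$ and $J=f_0+f_1-2f\ge0$, and let $D_B$ be the Lebesgue mean of $D$ on $B\in\mathcal B_\delta$. Then*

$$\int_B|D-D_B|^2\,dz\le24\,dL\delta\int_BJ\,dz .$$

*Proof* Restrict the functions to a segment of $B$ parallel to an axis, identified with $[0,\delta]$. For $0<s\le a<b\le\delta-s$, integrate

$$f_1(u+s)-f_1(u)+f_0(u-s)-f_0(u)\ge-J(u)$$

over $[a,b]$. This gives $s(D(b)-D(a))+2Ls^2\ge-\int_0^\delta J$. We may interchange $f_0$ and $f_1$. Adding the two end pieces of length $s$, we get

$$\operatorname{osc}D\le6Ls+s^{-1}\int_0^\delta J .$$

For $s\ge\delta/2$ this estimate is trivial. Minimizing over $s>0$ yields $(\operatorname{osc}D)^2\le24L\int_0^\delta J$. By the Efron–Stein inequality, the variance of $D$ on $B$ is at most the sum of its $d$ mean variances along such segments. □

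## 3 Generating Small Scenario Trees

The construction proceeds forward in time. Its reduction step deletes scenarios at random and redistributes their probabilities so that moments are preserved.

**Lemma 3.1** *For every probability measure $\mu$ on a closed cube there is a random probability measure $\nu$ on that cube with at most $\binom{d+2}2$ atoms such that $\mathbb E\nu=\mu$ and, almost surely, $\nu(\pi)=\mu(\pi)$ for all polynomials $\pi$ of degree at most 2.*

*Proof* If $\mu$ has finite support, the nonnegative weights on this support with the prescribed moments form a polytope. Its vertices have at most $\binom{d+2}2$ nonzero entries. Write $\mu$ as a convex combination of vertices and draw a vertex accordingly.

In general, approximate $\mu$ weakly by finitely supported measures. The probability measures with at most $\binom{d+2}2$ atoms form a compact metrizable space. So the laws of the corresponding random measures have a weak limit point, and this has the required properties. □

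**Algorithm 3.1 (Forward construction)** *Let $\delta_2,\dots,\delta_T$ with $1/\delta_t\in\mathbb N$ be given.*

**Step 1:** *Create the root.*

**Step $t$** ($t=2,\dots,T$)**:** *For each node $\omega$ of stage $t-1$ and each $B\in\mathcal B_{\delta_t}$, independently draw $\nu_{\omega,B}$ by applying Lemma 3.1 to $\mu_\omega(\,\cdot\mid B)$. The successors of $\omega$ and their conditional probabilities are given by*

$$\nu_\omega=\sum_B\mu_\omega(B)\,\nu_{\omega,B}.$$

The laws admissible in Lemma 3.1 form a compact-valued mapping with closed graph, so they can be chosen measurably in $\omega$. The tree has at most $C\prod_t\delta_t^{-d}$ scenarios. Almost surely no atom lies on the boundary of a cube, so the conditional probabilities at stage $t$ are at most $C\delta_t^d$.

**Theorem 3.2** *Let (A1) be satisfied and $0<\varepsilon\le1/2$. Consider either*

*(a) $\mathcal P=\mathcal P_m$ and $1/\delta_t=\lceil\varepsilon^{-2/(d+3)}\rceil$ for all $t$, or*

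*(b) $\mathcal P=\mathcal P_m^h$, $1/\delta_2=\lceil\varepsilon^{-2/(d+3)}\rceil$ and $1/\delta_t=\lceil\varepsilon^{-1/(d+1)}\rceil$ for $t\ge3$.*

*With probability at least $1-\varepsilon$, the tree of Algorithm 3.1 satisfies*

$$|v(\xi)-v(\xi_{\rm tr})|\le Cm\,\varepsilon\log(1/\varepsilon)$$

*for all programs in $\mathcal P$. On the same event, every optimal first-stage decision of the tree problem is optimal for (1.1) up to the same error.*

*Proof* Let $\mathbb E_{\rm tr}$ denote expectation along the tree, and $\omega_t$ the node at stage $t$. Put

$$e_t(y,\omega_t)=(\nu_{\omega_t}-\mu_{\omega_t})(Q_{t+1}(y,\omega_t,\cdot)).$$

For a feasible policy $(x_t)$ on the tree, define

$$\Delta_t=\langle b_t,x_t\rangle+R_t(x_t,\omega_t)-Q_t(x_{t-1},\omega_t)\ge0,$$

where $Q_1:=v(\xi)$. Telescoping gives

$$\mathbb E_{\rm tr}\sum_{t=1}^T\langle b_t,x_t\rangle-v(\xi)=\sum_{t=1}^T\mathbb E_{\rm tr}\Delta_t+\sum_{t=1}^{T-1}\mathbb E_{\rm tr}\,e_t(x_t,\omega_t).\tag{3.1}$$

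We will show that, with $u=C_0m\log(1/\varepsilon)$ for a large constant $C_0$, all feasible policies satisfy

$$|e_1(x_1)|\le Cu\varepsilon,\qquad|\mathbb E_{\rm tr}\,e_t(x_t,\omega_t)|\le\mathbb E_{\rm tr}\Delta_t+Cu\varepsilon\quad(2\le t<T).\tag{3.2}$$

Then (3.1) is at least $\Delta_1-Cu\varepsilon$ for every policy, and at most $Cu\varepsilon$ for a policy with all $\Delta_t=0$. Both assertions follow.

We use the inequalities of Hoeffding and Bernstein. For independent centered $Y_i$ with $|Y_i|\le c_i$, each of

$$\Big|\sum Y_i\Big|\le\Big(2u\sum c_i^2\Big)^{1/2},\qquad\Big|\sum Y_i\Big|\le\Big(2u\sum\mathbb EY_i^2\Big)^{1/2}+u\max c_i$$

fails with probability at most $2e^{-u}$. For each program, choose $\varepsilon$-nets of the sets $X_t$ with at most $(3/\varepsilon)^m$ points. We apply the inequalities conditionally on the tree up to stage $t$, for all programs, nodes and pairs of net points. There are at most $\varepsilon^{-Cm}$ applications, so for large $C_0$ they all succeed with probability at least $1-\varepsilon$.

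The quantity $e_t(y,\omega)$ is a sum of independent centered terms, one for each cube. Quadratic polynomials are integrated exactly, so these terms are bounded by $c_B=2\mu_\omega(B)a_B$. Lemmas 2.2(a) and 2.3 give

$$\sum_Bc_B^2\le C\delta_{t+1}^{d+3}.\tag{3.3}$$

Hoeffding's inequality and Lipschitz continuity yield $|e_t(y,\omega)|\le C\sqrt u\,\delta_{t+1}^{(d+3)/2}+C\varepsilon$ for all $y\in X_t$. This proves (3.2) in case (a), and its first part in case (b).

Now consider case (b) and $2\le t<T$. For $y,y'\in X_t$ put

$$J_\omega(y,y')=R_t(y,\omega)+R_t(y',\omega)-2R_t\big(\tfrac{y+y'}2,\omega\big).$$

By Lemma 2.2(b), Lemma 2.4 applies to the functions $z\mapsto Q_{t+1}(\cdot,\omega,z)+C|z|^2$ at $y$, $y'$ and their midpoint. The cube terms of $e_t(y,\omega)-e_t(y',\omega)$ are bounded by $C\delta_{t+1}^{d+1}\le C\varepsilon$. By Jensen's inequality and $\mathbb E\nu_{\omega,B}=\mu_\omega(\,\cdot\mid B)$, their variances sum to at most

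$$\sum_B\mu_\omega(B)\int_B|D-D_B|^2d\mu_\omega\le C\delta_{t+1}^{d+1}\int_\Xi J\,dz\le C\varepsilon J_\omega(y,y').$$

The last step uses the lower bound on the density. Bernstein's inequality, extended from the net by Lipschitz continuity, gives

$$|e_t(y,\omega)-e_t(y',\omega)|\le J_\omega(y,y')+Cu\varepsilon\qquad(y,y'\in X_t).\tag{3.4}$$

Next let $\omega$ be a node of stage $t-1$ and $x$ a net point of $X_{t-1}$. Let $y^*(x,\omega,z)$ be the minimizer of least Euclidean norm in the definition of $Q_t$. Apply Hoeffding's inequality to the cube terms of all successors of $\omega$ together. Since $\sum_z\nu_\omega(\{z\})^2\le C\delta_t^d$ and all $\delta_s\le\varepsilon^{1/(d+1)}$, (3.3) gives

$$\Big|\sum_z\nu_\omega(\{z\})\,e_t\big(y^*(x,\omega,z),\omega,z\big)\Big|\le C\sqrt u\,\delta_t^{d/2}\delta_{t+1}^{(d+3)/2}\le Cu\varepsilon.\tag{3.5}$$

Given a policy, take $x$ within $\varepsilon$ of $x_{t-1}(\omega)$. At each successor $(\omega,z)$, take $y\in\mathcal X_t(x;z)$ within $2\varepsilon$ of $x_t$. The midpoint of $y$ and $y^*$ lies in $\mathcal X_t(x;z)$. Therefore

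$$J_{(\omega,z)}(y,y^*)\le\langle b_t,y\rangle+R_t(y,\omega,z)-Q_t(x,\omega,z)\le\Delta_t+C\varepsilon .$$

By (3.4), $|e_t(x_t,\omega,z)-e_t(y^*,\omega,z)|\le\Delta_t+Cu\varepsilon$. Averaging and using (3.5) proves (3.2). □

Replacing $\varepsilon$ by $\varepsilon/(Cm\log(m/\varepsilon))$ gives the upper bounds of Theorem 2.1.

*Remark 3.1* Rationality of the data was used only to count programs. Theorem 3.2 holds for any family of at most $2^m$ programs of the respective type with real data, (A2), (A3) and $m_t\le m$. In particular, it holds for a single such program.

## 4 Lower Bounds for Arbitrary Trees

Let $\varepsilon$ be sufficiently small and $\lambda=\lceil\log_2(1/\varepsilon)\rceil$. We write $a\lessapprox b$ for $a\le\lambda^Cb$, and $\hat f(\eta)=\int f(z)e^{-2\pi i\langle\eta,z\rangle}dz$. Let $\xi_{\rm tr}$ be any tree, with transition laws $\nu_\omega$.

Denote by $H_k(\nu)$ the total mass of those atoms of $\nu$ that are heavier than $1/k$. Suppose that

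$$\mathbb E_{\rm tr}\,H_{k_t}(\nu_{\omega_{t-1}})\le C/\lambda,\qquad t=2,\dots,T.\tag{4.1}$$

Then, with probability at least $1/2$, a scenario has conditional probability at most $1/k_t$ at every stage $t$. Hence the tree has at least $\frac12\prod_tk_t$ scenarios. It therefore suffices to prove (4.1) with suitable $k_t$.

Fix an even real Schwartz function $\phi$ with $\hat\phi=1$ on $\{|\eta|\le1/4\}$ and $\hat\phi=0$ on $\{|\eta|\ge1/2\}$. Put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. Given $\nu$, $k$ and $\delta\le1/\lambda$, let $S$ be the set of atoms heavier than $1/k$, and let

$$F(z)=\big(1-\operatorname{dist}(z,S)/(\lambda\delta)\big)_+ .$$

Then $F$ is supported in $[-1,2]^d$ and $\|\phi_\delta*F-F\|_\infty\le C/\lambda$. Since $S$ has at most $k$ points,

$$H_k(\nu)\le\nu(\phi_\delta*F)+C/\lambda,\qquad\int F\,dz\le Ck(\lambda\delta)^d.\tag{4.2}$$

### 4.1 Random Right-Hand Sides

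**Proposition 4.1** *Let (A1) be satisfied, and let the tree be $\varepsilon$-accurate for $\mathcal P_m^h$ with $m\ge C\lambda$. Then (4.1) holds with $k_2\gtrapprox\varepsilon^{-2d/(d+3)}$ and $k_t\gtrapprox\varepsilon^{-d/(d+1)}$ for $t\ge3$.*

*Proof* Fix $t$, and put $\omega=\omega_{t-1}$ and $\sigma_\omega=\nu_\omega-\mu_\omega$. If $k=\lambda^{-d-2}\delta^{-d}$, then $\|F\|_2^2\le\|F\|_1\le C\lambda^{-2}$. Since $\mu_\omega$ has a bounded density, (4.2) and Plancherel's theorem show that (4.1) follows from

$$\mathbb E_{\rm tr}\int_{|\eta|\le1/(2\delta)}|\hat\sigma_\omega(\eta)|^2\,d\eta\le C.\tag{4.3}$$

We use two families of programs. In both, the decision at stage $t$ is $(y^+,y^-)\in[0,1]^2$, unused stages are trivial, and (A2), (A3) hold with maximum norms.

In the first family, scalar states accumulate the partial sums of $\langle a,(\xi_2,\dots,\xi_t)\rangle$, where $|a|_1+|c|\le1$. The difference $y^+-y^-$ equals the full sum minus $c$, and the cost is $y^+$. The optimal value is

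$$\mathbb E\big(\langle a,(\xi_2,\dots,\xi_t)\rangle-c\big)_+.\tag{4.4}$$

In the second family, $x_{t-1}\in[-\frac12,\frac12]$ is free and $y^+-y^-=\langle a,\xi_t\rangle-x_{t-1}$, where $|a|_1\le\frac12$. The cost is $\alpha y^++(1-\alpha)y^-$ with $\alpha\in[0,1]$.

Rounding the parameters to $O(\lambda)$ bits shows that the tree reproduces all these values within $C\varepsilon$. By scaling, this extends to (4.4) with $|a|,|c|\le C$.

*The root.* Let $t=2$ and $\delta=\varepsilon^{2/(d+3)}$. Second differences of (4.4) in $c$ give

$$\big|\sigma\big((\delta-|\langle a,\cdot\rangle-c|)_+\big)\big|\le C\varepsilon$$

for unit vectors $a$, and the left side vanishes for $|c|>\sqrt d+1$. The Fourier transform of $(\delta-|\cdot|)_+$ is at least $\delta^2/3$ on $\{|\tau|\le1/(2\delta)\}$. Plancherel's theorem in $c$ yields

$$\delta^4\int_{|\tau|\le1/(2\delta)}|\hat\sigma(\tau a)|^2d\tau\le C\varepsilon^2 .$$

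In polar coordinates, the integral in (4.3) is then at most $C\varepsilon^2\delta^{-d-3}=C$.

*Later stages.* In the second family the optimal $x_{t-1}$ is a conditional $\alpha$-quantile. For independent copies $U,U'$ of a bounded random variable, inserting the quantile gives

$$\int_0^1\min_x\mathbb E\big[\alpha(U-x)_++(1-\alpha)(x-U)_+\big]\,d\alpha=\tfrac14\mathbb E|U-U'| .$$

We average over $\alpha$ and over the direction of $a$. With $\Psi(\omega,z)=\int|z-z'|\,\mu_\omega(dz')$ and $M=\mathbb E\,\Psi(\xi_2,\dots,\xi_t)$, this gives

$$\mathbb E_{\rm tr}\iint|z-z'|\,\nu_\omega(dz)\nu_\omega(dz')=M+O(\varepsilon).\tag{4.5}$$

Taylor's formula with integral remainder represents exponentials as mixtures of the functions in (4.4) and constants. Hence the tree integrates $e^{2\pi i(\langle\zeta,\omega\rangle+\langle\eta,z\rangle)}$ with error at most $C\min\{1,\varepsilon(1+|\zeta|+|\eta|)^2\}$.

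Extend $p(z|\omega)1_\Xi(z)$ smoothly and with compact support in $\omega$. Multiply the kernel $|z|$ by a smooth cutoff equal to 1 on $\Xi-\Xi$. Its Fourier transform is then $O((1+|\eta|)^{-d-1})$. One integration by parts in $z$, and any number $j$ of integrations by parts in $\omega$, show that the resulting extension of $\Psi$ satisfies

$$|\hat\Psi(\zeta,\eta)|\le C_j(1+|\zeta|)^{-j}(1+|\eta|)^{-d-2}.$$

Fourier inversion gives $\mathbb E_{\rm tr}\,\nu_\omega(\Psi(\omega,\cdot))=M+O(\varepsilon\lambda)$. Similarly, $\mathbb E_{\rm tr}\,\mu_\omega(\Psi(\omega,\cdot))=M+O(\varepsilon)$, because this integrand is smooth in $\omega$.

For a compactly supported signed measure $\sigma$ of total mass zero, the energy identity (see Székely and Rizzo 2013) reads

$$-\iint|z-z'|\,d\sigma\,d\sigma=c_d\int|\hat\sigma(\eta)|^2|\eta|^{-d-1}d\eta,\qquad c_d>0 .$$

By (4.5) and the last two estimates, the left side for $\sigma_\omega$ has mean $2M-M-M+O(\varepsilon\lambda)$. Thus (4.3) holds with $\delta=(\varepsilon\lambda)^{1/(d+1)}$. □

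### 4.2 Random Costs or Technology Matrices

A choice at stage $t-1$ between two convex payoffs $f_0,f_1$ reveals $\mathbb E_{\rm tr}|\nu_\omega(f_0-f_1)|$. The same pair has to be used at all nodes. We therefore need a random pair that detects every coarse measure in the first absolute moment and that can be described by a small linear program.

In this subsection $z=(x,y)\in\mathbb R^n\times\mathbb R$ with $n=d-1$. For $n=0$, integrals over $\mathbb R^n$ are evaluations. Put $I=[-1,2]$ and $q=2\lambda$.

Call a bounded continuous real function $w(x,y)$ *$\delta$-oscillating* if the spectrum of each $w(x,\cdot)$ lies in $\{\frac1{16\sqrt d}\le\delta|\tau|\le\frac12\}$. Convolution with fixed rescaled Schwartz kernels shows that

$$\delta\|\partial_yw\|_\infty\le C\|w\|_\infty,\qquad w=\delta\,\partial_yw^{(1)}\ \text{ with }\ \|w^{(1)}\|_\infty\le C\|w\|_\infty,\tag{4.6}$$

where $w^{(1)}$ is again $\delta$-oscillating. Call a set *short* if it is a coordinate projection of a rational polyhedron of size $\lessapprox1$.

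**Lemma 4.2** *There is a constant $C_1$ such that, for $\varepsilon\le\delta\le\lambda^{-C_1}$, there is a random convex function $P$ on $I$ with the following properties.*

*(i) $|P|\le\lambda^{-2}$, and $P$ is $\lambda^{-2}$-Lipschitz.*

*(ii) $P$ is an affine function plus a nonnegative combination of $\lessapprox1$ fixed functions with short epigraphs. The coefficients are bounded by $C$. The fixed functions and their Lipschitz constants are bounded by $C/\varepsilon$ on $I$.*

*(iii) Every $\delta$-oscillating $w$ on $I\times\mathbb R$ satisfies*

$$\Big(\mathbb E\Big|\int_Iw(x,P(x))\,dx\Big|^q\Big)^{1/q}\lessapprox\delta^{1/2}\|w\|_\infty .$$

*Proof* *Construction.* Let $\Pi$ consist of the first $5q\lambda+1$ odd primes; all of them are $\lessapprox1$. Put $\gamma=(100\lambda^3|\Pi|)^{-1}$. Let $\ell$ be the least integer power of 2 with $\gamma\ell^2\ge\lambda^2\delta$. Then $\delta\le\ell^2\lessapprox\delta$, and $\ell\le1$ if $C_1$ is large. Let $r$ run through the at most $\lambda$ powers of 2 in $[\ell,1]$.

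Let $\beta$ be the quadratic B-spline on $[0,3]$, whose second derivative takes the values $1,-2,1$. Define

$$\tilde P(x)=\gamma\sum_r\sum_{p\in\Pi}\Big(2x^2+r^2\sum_{k\in\mathbb Z}\theta_{r,p,k\bmod p}\,\beta(x/r-k)\Big).$$

The coefficients $\theta$ are independent. Each is the average of $\lambda$ independent uniform variables on $[-1,1]$, so its density is at most $\lambda$. We have $0\le\tilde P''\le1$. Let $P$ be the piecewise linear interpolant of $\tilde P$ on the cells $I_j=[j\ell,(j+1)\ell]\subset I$. Then $P$ is convex, and (i) follows from the choice of $\gamma$.

*Proof of (ii).* Up to an affine function,

$$P(x)=\sum_j\tfrac\ell2\,\tilde P''|_{I_j}\,\big((x-j\ell)_++(x-(j+1)\ell)_+\big).$$

The contribution of $(r,p)$ to $\tilde P''|_{I_j}$ is nonnegative and depends only on $\lfloor j\ell/r\rfloor\bmod p$. Knots to the right of $I$ may be added freely. Hence we may take as fixed functions

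$$K_S(x)=\sum_{s\in S}(x-s)_+,\qquad S=s_0+\ell\{0,\dots,r/\ell-1\}+pr\{0,\dots,4/r-1\}.$$

Such a set has the form $S=c+(S'\cup-S')$, where $S'\subset(0,\infty)$ is a translate of its lower half. This decomposition can be repeated until one point remains. For $s\ge0$,

$$(u-s)_++(u+s)_+=u+s+(|u|-s)_+ .$$

Since $K_{S'}$ is nondecreasing, $K_S(x)$ equals an affine function plus $\min\{K_{S'}(u):u\ge|x-c|\}$. After $\log_2|S|\le\lambda$ steps we obtain a short description of the epigraph.

*Isolating a cell.* Let $\mathcal J$ be a nonempty set of at most $q$ cell indices. Suppose that $\rho=\ell\operatorname{dist}(j,\mathcal J)\ge8\ell$, and choose $r$ with $\rho/8<r\le\rho/4$. At this scale, the splines acting on $I_j$ have indices $k-2,k-1,k$, where $k=\lfloor j\ell/r\rfloor$. These indices differ from all indices acting on the cells in $\mathcal J$. There are at most $5q$ differences, each of modulus at most $2^\lambda$ and hence with at most $\lambda$ prime factors. So some $p\in\Pi$ divides none of them.

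We have thus found three distinct coefficients that influence $P$ on $I_j$ but on no cell of $\mathcal J$. The spline of the middle one is at least $1/2$ on $I_j$.

*The square function.* Let $\|w\|_\infty\le1$, $Y_j=\int_{I_j}w(x,P(x))\,dx$ and $\Sigma=\sum_jY_j^2$. Let $\mathcal G$ be generated by the restrictions of $P$ to the cells of $\mathcal J$. We claim that

$$\mathbb E[\Sigma\mid\mathcal G]\lessapprox\delta.\tag{4.7}$$

The $O(q)$ cells with $\rho<8\ell$ contribute at most $Cq\ell^2\lessapprox\delta$. For any other $j$, let $L$ be the affine function that agrees with $P$ on a nearest cell of $\mathcal J$. On $I_j$ we have

$$P(x)-L(x)=\alpha_0+\alpha_1(x-j\ell),\qquad|P-L|\le C\rho^2 .$$

The three isolated splines reproduce affine functions. So the linear part of the map from their coefficients to $(\alpha_0/(\gamma r^2),\alpha_1/(\gamma r))$ has a right inverse of norm at most $C$. By the Cauchy–Binet formula, one of its $2\times2$ minors has modulus at least $1/C$. Conditioning on all other coefficients shows that, given $\mathcal G$, the pair $(\alpha_0,\alpha_1)$ has a density $\lessapprox\rho^{-3}$.

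Let $\chi_0$ be a smooth cutoff equal to 1 on a sufficiently large fixed interval, and put

$$V(x,y)=\chi_0(y/\rho^2)\,w^{(1)}(x,L(x)+y),\qquad W=\delta\,\partial_yV .$$

Then $Y_j=\int_{I_j}W(x,\alpha_0+\alpha_1(x-j\ell))\,dx$. Since $\delta\le\rho^2$, both $V(x,\cdot)$ and $W(x,\cdot)$ have $L_2$-norm at most $C\rho$. We apply Plancherel's theorem in $\alpha_0$ and then in $\alpha_1$. With Fourier transforms taken in $y$, this gives

$$\mathbb E[Y_j^2\mid\mathcal G]\lessapprox\rho^{-3}\int_{I_j}\!\int\frac{|\hat W(x,\tau)|^2}{|\tau|}\,d\tau\,dx
=\frac{2\pi\delta}{\rho^3}\int_{I_j}\!\int|\hat W||\hat V|\,d\tau\,dx\le\frac{C\delta\ell}\rho .$$

The sum of $\ell/\rho$ over these $j$ is at most $Cq\lambda$, which proves (4.7).

Expand $\Sigma^{s-1}$ and condition on the cells occurring in each term, or on any one cell if $s=1$. By (4.7) and induction,

$$\mathbb E\,\Sigma^s\le(\lambda^C\delta)^s,\qquad s\le q/2.\tag{4.8}$$

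Jensen's inequality extends this to noninteger $s$.

*Cancellation.* By (4.6), averaging a $\delta$-oscillating function in $y$ over an interval of length at least $\lambda\delta$ multiplies its supremum norm by at most $C/\lambda\le1/2$. On $I_j$, the middle isolated coefficient enters $P$ with a factor at least $\gamma\ell^2/2\ge\lambda^2\delta/2$. Taking the expectation over this coefficient performs $\lambda$ such averages. So this expectation of $Y_j$ has modulus at most $2^{-\lambda}\ell\le\varepsilon\ell$.

Split the indices $j$ into residue classes modulo 8, and let $Z$ be the sum of the $Y_j$ in one class. Expand $\mathbb EZ^q$. In each product, choose the middle isolated coefficient for every index that occurs exactly once, and condition on all other coefficients. The corresponding factors become independent, each with mean at most $\varepsilon\ell$ in modulus, and the other factors become constant.

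There are at most $q^q$ patterns of coinciding indices and at most $3/\ell$ cells. Also $\sum_j|Y_j|^a\le\Sigma^{a/2}$ for $a\ge2$. With (4.8) we get

$$\mathbb EZ^q\le q^q\max_{0\le i\le q}(3\varepsilon)^i\,\mathbb E\,\Sigma^{(q-i)/2}\le(\lambda^C\delta^{1/2})^q .$$

Adding the eight classes proves (iii). □

Now let $\delta\in[\varepsilon,\lambda^{-C_1}]$ be a power of 2. Take copies $P_1,\dots,P_n$ of $P$, a uniform $a\in[-3,3]^n$ and a uniform $c\in[-4d,4d]$, all independent. We write $\mathbb E_g$ for the expectation over these data. Define

$$U(x)=\langle a,x\rangle+\sum_{i=1}^nP_i(x_i),\qquad\psi(u)=\sum_{i=0}^{d+3}(-1)^i\binom{d+3}i(u-i)_+,\qquad g(x,y)=\delta\,\psi\Big(\frac{U(x)+c-y}\delta\Big).$$

The function $\psi$ is supported in $[0,d+3]$, and $\hat\psi(\tau)=(1-e^{-2\pi i\tau})^{d+3}/(2\pi i\tau)^2$. For $|c|>4d$ the same formula would give $g=0$ on $\Xi$.

**Lemma 4.3** *Let (A1) be satisfied, and let the tree be $\varepsilon$-accurate for $\mathcal P_m^b$ or for $\mathcal P_m^A$, with $m\ge\lambda^C$. Then, for $t=2,\dots,T$,*

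$$\mathbb E_{\rm tr}\mathbb E_g|\nu_{\omega_{t-1}}(g)|\le C\big(\varepsilon+\delta^{(d+4)/2}\big).$$

*Proof* Separating even and odd $i$ gives $g=f_0-f_1$, where $f_0,f_1$ are convex, bounded by $C$ and $C$-Lipschitz on $\Xi$. Round $a$, $c$ and the coefficients in Lemma 4.2(ii) to multiples of $2^{-3\lambda}$. This changes $f_0,f_1$ by at most $\varepsilon$, preserves these properties, and makes their epigraphs short.

Let the decision at stage $t-1$ be a pair $(\vartheta_0,\vartheta_1)\ge0$ with sum 1. The decision at stage $t$ consists of a copy of this pair and of vectors $u_i\in\vartheta_iE_i$, $i=0,1$. The other stages are trivial. The polytopes $E_i$ are chosen as follows.

- *Random costs.* $E_i$ projects onto the set of affine minorants of $f_i$ on $\Xi$ with coefficients bounded by $C$. This set is short by linear programming duality. The cost is $-C^{-1}$ times the sum of the two affine functions represented by $u_0,u_1$, evaluated at $\xi_t$.
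- *Random technology matrices.* $E_i$ projects onto $\{(z,s):z\in\Xi,\ f_i(z)\le s\le C\}$. The $z$-part of $u_i$ must equal $\xi_t$ times the previous decision $\vartheta_i$. The cost is $C^{-1}$ times the sum of the $s$-parts.

The auxiliary variables can be bounded by numbers of size $\lessapprox1$, by the standard bounds for solutions of rational linear systems. Condition (A2) is clear. For (A3), use the maximum norm at stage $t-1$. At stage $t$ use a maximum norm with weight $1/C$ on the principal coordinates and a sufficiently small weight on the auxiliary ones. The latter weight absorbs their bounds and their Hoffman constant.

The optimal cost at stage $t$ is $\mp C^{-1}(\vartheta_0f_0+\vartheta_1f_1)(\xi_t)$. Compare this program with the one in which $\vartheta_0=\vartheta_1=1/2$ is prescribed. For any input, the two optimal values differ by $(2C)^{-1}$ times the mean absolute conditional expectation of $(f_0-f_1)(\xi_t)$. Therefore, for every realization of $g$,

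$$\mathbb E_{\rm tr}|\nu_\omega(g)|\le\mathbb E|\mu_\omega(g)|+C\varepsilon .$$

It remains to estimate $\mu_\omega(g)$. Fix $\omega$ and the $P_i$, extend the density $p$ of $\mu_\omega$ by zero, and put $p_0(x,y)=p(x,y+\sum_iP_i(x_i))$. The Fourier transform of $\mu_\omega(g)$ in $c$ is $\delta^2\hat\psi(\delta\tau)\hat p_0(-\tau a,\tau)$. Since $|\hat\psi(s)|^2\le C|s|^n|1-e^{-2\pi is}|^2$, we get

$$\iint|\mu_\omega(g)|^2\,dc\,da=\delta^4\iint\frac{|\hat\psi(\delta\tau)|^2}{|\tau|^n}|\hat p_0(\eta,\tau)|^2\,d\eta\,d\tau
\le C\delta^{d+3}\|p-p(\cdot-\delta e_d)\|_2^2\le C\delta^{d+4},$$

where the integrals extend over $\mathbb R^n\times\mathbb R$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma recovers one frequency band of an arbitrary measure from the values $\nu(g)$.

**Lemma 4.4** *Fix a real Schwartz function $\Phi$ whose Fourier transform is supported in*

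$$\{(\eta,\tau):\ \tfrac1{16\sqrt d}\le|\tau|\le\tfrac12,\ |\eta|_\infty\le2|\tau|\}.$$

*There is a constant $C_2$ such that, for every measurable $F$ with $|F|\le1$ and support in $[-1,2]^d$, and every probability measure $\nu$ on $\Xi$,*

$$|\nu(\Phi_\delta*F)|\le\lambda^{C_2}\delta^{-(d+3)/2}\,\mathbb E_g|\nu(g)|+C\lambda^{-2}.$$

*Proof* Let $w=\Phi_\delta*F$. Define $\check w$ and $w_0$ by applying to $w$ the Fourier multipliers $|\delta\tau|^n$ and $|\delta\tau|^n/\hat\psi(-\delta\tau)$. As $\hat\psi(s)\ne0$ for $0<|s|<1$, both have the same form as $w$, with other fixed Schwartz functions. In particular, they are $\delta$-oscillating, bounded by $C$ and $C/\delta$-Lipschitz. Also $\check w(x,y)=\int w_0(x,y+\delta u)\psi(u)\,du$. Put

$$Z(c)=\int_{I^n}w_0(x',U(x')+c)\,dx' .$$

Let $\chi$ be smooth, supported in $[-3,3]^n$ and equal to 1 on $[-2,2]^n$. For $(x,y)\in\Xi$ and fixed $P_i$, the substitution $x'=x+\delta u$ gives

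$$\delta^{-n-2}\iint\chi(a)Z(c)\,g(x,y)\,dc\,da=\int_{x+\delta u\in I^n}\int\chi(a)\,\check w\big(x+\delta u,\ y+\delta\langle a,u\rangle+s(u)\big)\,da\,du.\tag{4.9}$$

Here $s(u)=\sum_i(P_i(x_i+\delta u_i)-P_i(x_i))$, so $|s(u)|\le\lambda^{-2}\delta|u|_1$.

By (4.6) and repeated integration by parts in $a$, the inner integral and $\delta$ times its derivative in $s$ are bounded by $C(1+|u|)^{-n-2}$. Hence replacing $s(u)$ by 0 and extending the outer integral to $\mathbb R^n$ changes (4.9) by at most $C\lambda^{-2}$. By the Fourier slice formula, the resulting expression is

$$\iint\chi(a)|\tau|^n\hat w(-\tau a,\tau)e^{2\pi i\tau(y-\langle a,x\rangle)}\,d\tau\,da=w(x,y).$$

Integrating (4.9) with respect to $\nu$ and averaging over the $P_i$ yields

$$|\nu(w)|\le C\delta^{-n-2}\,\mathbb E_g\big[\|Z\|_\infty|\nu(g)|\big]+C\lambda^{-2}.\tag{4.10}$$

To estimate $Z$, fix $a$ and define on $I^{n-i}\times\mathbb R$

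$$w_i(x_{i+1},\dots,x_n,y)=\int_Iw_{i-1}\big(x_i,\dots,x_n,\ y+a_ix_i+P_i(x_i)\big)\,dx_i ,$$

so that $w_n=Z$. Each $w_i$ is $\delta$-oscillating and $C/\delta$-Lipschitz. For $|y|\ge C$ it is $O(\delta^n)$, by the rapid decay of $w_0$ away from $[-1,2]^d$. Up to $C\delta^n$, its supremum norm is therefore a maximum over a fixed grid of at most $2^{Cq}$ points.

Apply Lemma 4.2(iii) at each grid point, conditionally on $P_1,\dots,P_{i-1}$. The shift by $a_ix_i$ does not affect the spectrum in $y$. Taking the maximum costs a factor $2^C$ in $L_q$, so

$$\big(\mathbb E\|w_i\|_\infty^q\big)^{1/q}\lessapprox\delta^{1/2}\big(\mathbb E\|w_{i-1}\|_\infty^q\big)^{1/q}+\delta^n .$$

Hence $(\mathbb E\|Z\|_\infty^q)^{1/q}\le\lambda^C\delta^{n/2}$. By Markov's inequality, $\|Z\|_\infty\le\lambda^{C+1}\delta^{n/2}$ outside an event of probability at most $\lambda^{-q}$. That event contributes at most $C\varepsilon^{-n-2}\lambda^{-q}\le\lambda^{-2}$ to (4.10). Since $n/2+2=(d+3)/2$, the assertion follows. □

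**Proposition 4.5** *Under the assumptions of Lemma 4.3, (4.1) holds with $k_t\gtrapprox\varepsilon^{-2d/(d+3)}$ for all $t$.*

*Proof* The Fourier transform of $\phi-\phi_2$ is supported in $\{1/8\le|\eta|\le1/2\}$. An even smooth partition of unity gives $\phi-\phi_2=\sum_{j=1}^d\Phi^j$, where $|\eta|_\infty\le2|\eta_j|$ on the spectrum of $\Phi^j$. Lemmas 4.3 and 4.4 apply to $\Phi^j$ with the $j$th coordinate in the role of $y$.

Let $\delta_+$ be the largest power of 2 not exceeding $\lambda^{-\max\{C_1,2C_2+4\}}$. Let $\delta_-$ be the least power of 2 with $\delta_-^{(d+3)/2}\ge\lambda^{C_2+2}\varepsilon$. Put

$$k=\lambda^{-d-1}(\delta_+/\delta_-)^d\gtrapprox\varepsilon^{-2d/(d+3)}.$$

For each node $\omega$, let $F_\omega$ be the function in (4.2) for $\nu_\omega$, $k$ and $\delta_-$. Then $\|\phi_{\delta_+}*F_\omega\|_\infty\le C\delta_+^{-d}\|F_\omega\|_1\le C/\lambda$. Telescoping over powers of 2 gives

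$$H_k(\nu_\omega)\le\frac C\lambda+\sum_{\delta_-\le\delta<\delta_+}\ \sum_{j=1}^d|\nu_\omega(\Phi^j_\delta*F_\omega)| .$$

The law of $g$ does not depend on $\omega$. So by Lemmas 4.3 and 4.4, each of the at most $d\lambda$ terms has mean at most

$$C\lambda^{C_2}\big(\varepsilon\delta_-^{-(d+3)/2}+\delta_+^{1/2}\big)+C\lambda^{-2}\le C\lambda^{-2}.$$

This proves (4.1). □

Propositions 4.1 and 4.5 give the lower bounds, and the proof of Theorem 2.1 is complete.

*Remark 4.1* Theorem 2.1 is asymptotic in $\varepsilon$ for fixed $d$ and $T$. Its two bounds agree up to logarithmic factors when $m$ is polylogarithmic in $1/\varepsilon$, and in the exponent when $m=\varepsilon^{-o(1)}$. The lower bounds do not apply to trees tailored to one program. Unbounded or degenerate inputs are not covered.
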